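# The Critical Gain for On-the-Fly Harmonic Navigation Functions in Unknown Point Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic navigation functions of Loizou and Rimon accept any gain $k_n>n$, where $n$ is the number of obstacles sensed so far. This paper determines how fast a nondecreasing gain must grow to give a guarantee that is independent of the number of obstacles. The setting is a kinematic robot in a planar point world. If eventually $k_n\le c\,n\ln n\ln\ln n$ with $c<1$, then a fixed, locally finite set of obstacles leads the robot to infinity from an open set of initial positions, whatever its sensing sector. If eventually $k_n\ge n\ln n\ln\ln n$ and the sensor has a guaranteed detection distance, then the robot stays in a disk whose radius does not depend on the number of obstacles. Both statements follow from one integral test. For worlds of polynomial growth, and under the same sensor assumption, the threshold for bounded paths is $n\ln n$.

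## I. Introduction

Navigation functions [1] steer a robot to its destination once a gain $k$ has been chosen large enough. In the original construction the required gain depends on the geometry, and Filippidis and Kyriakopoulos [5] compute it as obstacles are discovered. Loizou and Rimon [3] combined harmonic potentials with the navigation transformation [2], so that the gain need only exceed the number of known obstacles. Their robot can simply set $k=n+1$ after its $n$-th detection. This approach was developed further in [4] and [7].

The convergence proof in [3], like that of the switched controller in [6], waits for the last detection and then applies the theory for a known map. It places no limit on how far the robot strays in the meantime. Long detours of potential-based methods are reported in [7], but we know of no earlier condition on $k_n$ that bounds the excursion independently of the number of obstacles.

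There is a real obstruction. A robot in a corridor sees the walls end one sensor range ahead. The obstacles behind it push it toward this apparent exit, and each advance reveals more wall. We determine how large the gain must be to stop this, and show that no other arrangement requires more. For the kinematic robot in planar point worlds and nondecreasing gains, we prove the following.

- The choice $k_n=n+1$ fails in a corridor of equally spaced obstacles with a finite cluster at its entrance. So does every gain below $c\,n\ln n$ with $c<1$.
- Corridors of increasing density defeat every gain below $c\,n\ln n\ln\ln n$ with $c<1$.
- Given a guaranteed detection distance, the gain $n\ln n\ln\ln n$ confines the robot in every locally finite world. An integral test separates the two behaviors.
- Under the same assumption, gains above $c\,n\ln n$ with $c>1$ keep all paths bounded in worlds of polynomial growth.

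The counterexamples are elementary. The confinement proof uses theorems of Tolsa [8] and of Nazarov, Treil and Volberg [10] on the Cauchy transform. Related methods were applied to the field of a fixed set of point charges by Anderson and Eiderman [11]. Here the set of charges changes with the trajectory.

Section II fixes the model. Section III constructs the corridors, Section IV analyzes arbitrary trajectories, Section V derives the thresholds, and Section VI concludes.

## II. Preliminaries

This section describes the worlds, the sensor, the robot and the problem.

**Basic terminology:** The plane is identified with $\mathbb C$ and the destination is $0$. We write $\ln^+u=\max(\ln u,0)$.

**Robot workspaces:** A *world* is a set $\mathcal O\subset\mathbb C\setminus\{0\}$ of point obstacles, with finitely many in each disk. It has *polynomial growth* if, for some $C$ and $p$, at most $CR^p$ obstacles lie in $|z|\le R$ for all $R\ge1$. This includes every world whose obstacles keep a minimum separation. The robot starts at $h_0\notin\mathcal O\cup\{0\}$.

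**Sensor model:** As in [3], the sensor is a sector of radius $r>0$ and aperture $\theta\in(0,2\pi]$, aligned with the velocity. The obstacles within a fixed distance $d\in(0,r]$ of $h_0$ are known initially. Any other obstacle is *registered* when it enters the sector, and remains known. The known obstacles are denoted $P_1,\dots,P_n$ in order of registration. The positive results need the following.

**Assumption 1.** At all times, every obstacle at distance less than $d$ from the robot is known.

This is the role of the distance $d_{\min}$ in [3]. The assumption holds automatically when $\theta\ge\pi$, because the distance to an obstacle decreases only while that obstacle is in the forward half-plane.

**Robot model:** A *schedule* is a nondecreasing sequence of integers $k_n>n$, $n\ge0$. With $n$ known obstacles, the potential of [3] is
$$\phi(h)=\ln|h|^2-\frac1{k_n}\sum_{i\le n}\ln|h-P_i|^2 .$$
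The kinematic controller of [3] follows $-\nabla\phi$ at a positive speed. We parametrize its path by arc length:
$$\dot h=\frac v{|v|},\qquad v=-\frac{k_n}2\nabla\phi=\sum_{i\le n}\frac{h-P_i}{|h-P_i|^2}-k_n\frac h{|h|^2}. \tag{1}$$
The path ends if it reaches the destination or a zero of $v$, which is a saddle. A bounded path registers finitely many obstacles. It is therefore eventually a gradient line of one fixed potential, and ends in one of these two ways.

Conversely, if all known obstacles lie in $|z|\le R$, then
$$\operatorname{Re}(\bar hv)\le\frac{n|h|}{|h|-R}-(n+1)<0\qquad\text{for }|h|>(n+1)R. \tag{2}$$
Hence a path that registers finitely many obstacles is bounded.

**Definition 1.** A schedule is *confining* if for all $R_0,\delta>0$ there is an $R$ such that, in every world, every path with $|h_0|\le R_0$ and $\operatorname{dist}(h_0,\mathcal O)\ge\delta$ stays in $|h|\le R$. A schedule *fails* in a world if $|h|\to\infty$ for a nonempty open set of initial positions.

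**Problem statement:** Find the rate of growth that separates failing schedules from confining ones.

## III. Construction of Corridors that Lead the Robot Away

In this section we scale so that $r=1$, and set
$$a=\frac{d\min(\theta,1)}{100},\qquad b=\frac a2 .$$
Constants in $O(\cdot)$ depend only on $a$. The constant $K$ is sufficiently large in terms of $a$.

**Definition 2.** A *profile* is a $C^1$ function $\mathcal N$ on $[x_0,\infty)$ such that $m=\mathcal N(x_0)$ is a positive integer and the functions $\nu=\mathcal N'/2$ and $\ell=\mathcal N/\mathcal N'$ satisfy
$$\nu\ge K,\qquad K\le\ell(x)\le x,\qquad \ell\text{ is 2-Lipschitz}.$$

Since $\mathcal N=2\nu\ell$, we have $|(\ln\nu)'|\le3/\ell$ almost everywhere. If $|u|\le\ell(x)/4$ and $x-u\ge x_0$, then $\ell(x-u)\ge\ell(x)/2$. For such $u$ it follows that
$$\Big|\ln\frac{\nu(x-u)}{\nu(x)}\Big|\le\frac{6|u|}{\ell(x)},\qquad \Big|\ln\frac{\mathcal N(x-u)}{\mathcal N(x)}\Big|\le\frac{2|u|}{\ell(x)}. \tag{3}$$

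Write $h=x+iy$ and $\xi=x-x_0$. Let $\nu_0=\nu(x_0)$, $\ell_0=\ell(x_0)$ and $X=2\sqrt{\ell_0}$, so that $m=\nu_0X^2/2$. The robot will move in the tube
$$\mathcal T=\{\xi\ge a,\ |y|\le\beta(\xi)\},\qquad \beta(\xi)=b\min(1,\xi^2/X^2).$$
In this tube $|y|/\xi\le b/X$.

The *corridor* of the profile has two kinds of obstacles.

- The *posts* are the points $x_j\pm ia$, $j\ge1$, where $\mathcal N(x_j)=m+2j$.
- The *cluster* consists of $m$ distinct points within $a/2$ of $x_0$. They are so close to $x_0$ that, on $\mathcal T$, their contribution to $v$ differs from $m(h-x_0)/|h-x_0|^2$ by at most $1$.

Consider a schedule such that
$$k_n\le2x\,\nu(x)\big(\ln\ell(x)-K\big)\quad\text{whenever }x\ge x_0\text{ and }m\le n\le\mathcal N(x+2). \tag{4}$$
We will show that the following condition persists.

**(H)** The robot is in $\mathcal T$. It knows the cluster and all posts with $x_j\le x+1-3a^2$. It knows no post with $x_j>x+1+a^2$.

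Below, $\nu$ and $\ell$ are evaluated at the robot's abscissa $x$.

**Lemma 1.** Assume (4) and (H), and write $v=v_1+iv_2$. If $y\ge0$, then
$$v_1\ge\frac{3m}{4\xi}+K\nu,\qquad v_2\le\frac{my}{\xi^2}-1.9\,\nu y+\frac{b\nu}{20},\qquad |v_2|\le a\,v_1 .$$
The reflected estimates hold for $y\le0$.

*Proof.* A pair of posts at abscissa $x-u$ contributes $p_1(u)+ip_2(u)$, where
$$p_1(u)=\sum_\pm\frac u{u^2+(a\pm y)^2},\qquad p_2(u)=\frac{a+y}{u^2+(a+y)^2}-\frac{a-y}{u^2+(a-y)^2}.$$
Let $F_1+iF_2$ be the contribution of all known posts, and put $U=\min(\xi,\ell/4)$. We split this contribution into three parts.

1. The sum of $p_i$ over all pairs with $-1\le u\le U$ is $\int_{-1}^Up_i(u)\nu(x-u)\,du+O(1)$. Indeed, the counting function of the pairs is within $1$ of $\int\nu$, and $p_i$ has supremum and total variation $O(1)$.
2. Pairs with $u>U$ exist only if $U=\ell/4$, and there are at most $\nu\ell$ of them. They add a nonnegative amount to $F_1$ and $O(\nu/\ell)$ to $F_2$.
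3. By (H) and (3), the set of known posts differs from the set with $u\ge-1$ in at most $17a^2\nu$ posts. Each contributes at most $2$ horizontally and $2a$ vertically, in absolute value. The vertical total is at most $b\nu/100$.

For $1\le u\le U$ we have $p_1(u)\ge2/u-2/u^3\ge 0$ and $\nu(x-u)\ge\nu(1-6u/\ell)$. Hence
$$F_1\ge2\nu\ln^+U-O(\nu). \tag{5}$$

Since $p_2(u)=O(1/(1+u^2))$, replacing $\nu(x-u)$ by $\nu$ in the integral of $p_2$ costs $O(\nu\ln\ell/\ell)$. Moreover,
$$\int_0^Up_2=\arctan\frac U{a+y}-\arctan\frac U{a-y}\le0,$$
$$\int_{-1}^0p_2=\arctan(a-y)-\arctan(a+y)\le-1.9\,y .$$
For large $K$ this gives
$$F_2\le-1.9\,\nu y+b\nu/25,\qquad F_2=O(\nu). \tag{6}$$

By (4), the attraction of the destination has horizontal component at least $-2\nu(\ln\ell-K)$. Its vertical component lies in $[-\nu,0]$, because $\ell\le x$. The cluster contributes at least $0.99\,m/\xi-1$ horizontally, and at most $my/\xi^2+1$ vertically in absolute value.

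We also have
$$\frac m{5\xi}+2\nu\ln^+U\ge2\nu(\ln\ell-2). \tag{7}$$
This is immediate if $U=\ell/4$. Otherwise $U=\xi$, and (3) gives $m\ge\nu\ell$. Then (7) follows from $\ell/(10\xi)+\ln\xi\ge1+\ln(\ell/10)$.

Adding the horizontal terms and using (5) and (7) yields $v_1\ge0.79\,m/\xi+2K\nu-O(\nu)$. This proves the first estimate. Adding the vertical terms and using (6) proves the second, and also gives $|v_2|\le(b/X)\,m/\xi+O(\nu)$. The third estimate now follows from the first. ∎

**Proposition 1.** A schedule that satisfies (4) fails in the corridor of the profile.

*Proof.* Start at any interior point of $\mathcal T$ with $\xi<2a$. The cluster and the posts with $x_j\le x+d/2$ are within distance $d$, so they are known. The cluster's field has size at least $\nu\ell$. All other terms of $v$ total $O(\nu\ln\ell)$, whichever posts within range are known. Thus the initial heading is within angle $a$ of the positive real direction.

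Whenever the robot is in $\mathcal T$ with such a heading, every post with $d/2\le x_j-x\le1-2a^2$ lies in the sensing sector. Its distance is less than $1$, and its bearing is at most $3a/d+a<\theta/2$. In particular (H) holds initially.

While (H) holds, Lemma 1 keeps the heading within angle $a$, so $x$ increases. Every post is therefore registered before $x_j-x$ falls to $1-3a^2$, and none is registered while $x_j-x>1$. It remains to check that the robot cannot leave $\mathcal T$. By symmetry we consider $y=\beta(\xi)$.

If $\xi\le X$, then $m\beta/\xi^2=\nu_0b/2$, and $\nu\le2\nu_0$ by (3). Lemma 1 gives
$$v_2\le0.6\,\nu_0b<0.75\,\nu_0b=\frac{2\beta}\xi\cdot\frac{3m}{4\xi}\le\beta'(\xi)\,v_1 .$$

If $\xi\ge X$, then $m\le2\nu\ell\le2\nu(\ell_0+2\xi)\le\nu\xi^2$. Lemma 1 gives
$$v_2\le(1-1.9+0.05)\,\nu b<0 .$$

In both cases the field points strictly into the tube. Hence (H) holds forever, $\dot x\ge\cos a$, and $x\to\infty$. ∎

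**Remark (compact workspaces).** Given a large $R$, delete the obstacles outside $|z|\le R+2$, thicken the rest to disjoint disks of radius less than $a^2$, and add a distant outer wall. Use a navigation transformation that collapses each disk to its center and is the identity outside small neighborhoods of the disks and the wall. Condition (H) allows for the slightly earlier detections, so the proof applies until $|h|=R$. Thus, in the finite workspaces of [3], one fixed open set of initial positions can be led arbitrarily far from the destination.

## IV. Trajectory Analysis

This section bounds the motion in an arbitrary world under Assumption 1. Let $\operatorname{dist}(h_0,\mathcal O)\ge\delta$, and take $\min(d,\delta)$ as the unit of length. Simultaneous registrations, including those at time $0$, are processed one at a time. Then every obstacle is at distance at least $1$ when it is registered, and every obstacle closer than $1$ is known.

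For $\ell\ge1$ define the truncated potential
$$W_\ell=\ln|h|+\frac1{k_n}\sum_{i\le n}\ln^+\frac\ell{|h-P_i|}.$$
For $\ell\le\ell'$ it satisfies
$$\ln|h|\le W_\ell\le W_{\ell'}\le W_\ell+\frac n{k_n}\ln\frac{\ell'}\ell. \tag{8}$$

We need one result from the literature.

**Lemma 2 ([8], [9], [10]).** There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Every compact connected set $\Gamma\subset\mathbb C$ of diameter $D$ carries a positive measure $\mu$ of mass $c_0D$ such that each disk of radius $u$ has measure at most $u$, and
$$\mu\Big\{z:\Big|\sum_{i=1}^N\frac1{z-z_i}\Big|>\lambda\Big\}\le\frac{C_0N}\lambda$$
for all points $z_1,\dots,z_N$ and all $\lambda>0$.

Indeed, the analytic capacity of $\Gamma$ is at least $D/4$. By [8, Theorem 1.1] it is comparable to the capacity $\gamma_+$. So $\Gamma$ carries a measure of linear growth and mass comparable to $D$ on which the Cauchy transform is bounded in $L^2$ by an absolute constant [9, Chapter 4]. The displayed inequality is the resulting weak type estimate [10]. These properties survive multiplying the measure by a constant less than $1$.

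An *arc* is a finite part of the path together with its registrations. It has *type* $(\rho,N,\kappa)$ if $|h|\le\rho$, $n\le N$ and $k_n\ge\kappa$ along it. For such an arc we use the following notation:

- $\Gamma$ is its trace and $D$ is the diameter of $\Gamma$;
- $q=N/\kappa$;
- $S=\sum1/k_i$, taken over the obstacles registered along the arc;
- $E=\int|v|/k_n\,dt$;
- $\Delta$ denotes the increment of a quantity along the arc.

**Lemma 3.** There are absolute constants $c_1,C_1>0$ such that every arc of type $(\rho,N,\kappa)$ satisfies
$$\Delta W_\ell\le S\ln\ell+\frac{qD}\ell-E, \tag{9}$$
$$E\ge\frac{c_1D}\rho-C_1q\ln(e+D). \tag{10}$$
If $24\rho q\le1$, and $N'$ is the number of obstacles at distance less than $1/2$ from $\Gamma$, then also
$$E\ge\frac{c_1D}\rho-\frac{C_1N'}\kappa. \tag{11}$$

*Proof.* When $P_i$ is registered, the old terms of $W_\ell$ do not increase, and the new term is at most $(\ln\ell)/k_i$.

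Put $\psi_i=\ln\max(|h-P_i|,\ell)$, so that $W_\ell=\phi/2+k_n^{-1}\sum_{i\le n}\psi_i$. Between registrations,
$$\dot W_\ell=-\frac{|v|}{k_n}+\frac1{k_n}\sum_{i\le n}\dot\psi_i .$$
Each $\psi_i$ oscillates by at most $D/\ell$ on $\Gamma$. The weight $1/k_n$ is positive, nonincreasing in time, and at most $1/\kappa$. By the second mean value theorem, the integral of $\dot\psi_i/k_n$ over the part of the arc where $P_i$ is known is at most $D/(\kappa\ell)$. Summing over $i$ proves (9).

For the other two bounds we dominate the changing field $f=\sum_{i\le n}1/(h-P_i)$ by functions of position alone. Tile the plane by half-open squares $Q$ of side $1/6$. Let $3Q$ be the union of $Q$ and its eight neighbors. When $h\in Q$, all obstacles in $3Q$ are at distance less than $1/2$ and are therefore known. All other obstacles are at distance at least $1/6$. Thus $|f|\le|f_Q(h)|+T(h)$, where
$$f_Q(z)=\sum_{P\in\mathcal O\cap3Q}\frac1{z-P},\qquad T(z)=\sum_i\min\Big(6,\frac1{|z-P_i|}\Big),$$
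and the last sum runs over the obstacles known at the end of the arc.

Take $\mu$ from Lemma 2 and let $\lambda=\kappa/(4\rho)$. Each obstacle belongs to nine sets $3Q$. Summing over the squares that meet $\Gamma$ gives
$$\sum_Q\mu\{z\in Q:|f_Q(z)|>\lambda\}\le\frac{9C_0N'}\lambda,\qquad N'\le N .$$
The growth bound on $\mu$ gives
$$\int T\,d\mu\le N\int_0^6\min(D,1/u)\,du\le4N\ln(e+D).$$
Hence $\mu\{T>\lambda\}\le4N\ln(e+D)/\lambda$. If $24\rho q\le1$, then $T\le6N\le\lambda$ and this set is empty.

Let $\Gamma'$ be the rest of $\Gamma$. Whenever the robot is in $\Gamma'$,
$$\frac{|v|}{k_n}=\Big|\frac1h-\frac f{k_n}\Big|\ge\frac1\rho-\frac{2\lambda}\kappa=\frac1{2\rho}.$$
The time spent in $\Gamma'$ is at least its one-dimensional Hausdorff measure, which is at least $\mu(\Gamma')$ by the growth bound. So $E\ge\mu(\Gamma')/(2\rho)$, and (10) and (11) follow. ∎

The next lemma removes the diameter from the estimate.

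**Lemma 4.** There is an absolute constant $A\ge1$ with the following property. If $L\ge\max(e,\rho q)$ and $\ell\ge AL\ln L$, then every arc of type $(\rho,N,\kappa)$ satisfies
$$\Delta W_\ell\le S\ln\ell+q .$$

*Proof.* If $D\le\ell$, use (9) and $E\ge0$. If $D>\ell$, then (10) and the monotonicity of $\ln(e+D)/D$ give
$$\frac\rho D\Big(\frac{qD}\ell-E\Big)\le\frac1A+C_1\frac{\ln(e+AL\ln L)}{A\ln L}-c_1 .$$
For large $A$ the right side is negative for all $L\ge e$, and (9) applies again. ∎

Once the gain per obstacle is large compared with $e^{W_1}$, the robot is confined for good.

**Lemma 5.** There is an absolute constant $\Lambda_0$ with the following property. Suppose that at some moment $n\ge1$ and $W_1\le w$, where $w\ge0$. Suppose also that $k_n\ge\Lambda_0e^wn$ from then on. Then $|h|\le2e^w$ from then on.

*Proof.* Put $\rho=2e^w$ and $\Lambda=\Lambda_0e^w$. Cut the remaining path into *steps*, each ending when the robot first reaches distance $1/2$ from the start of that step. If a step starts with $W_1\le w$, then $|h|\le e^w+1/2\le\rho$ during it. It suffices to show that such a step, if completed, does not increase $W_1$.

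Let $m$ obstacles be known at its start. Any obstacle closer than $1/2$ to the trace of the step is closer than $1$ to its starting point, so it is one of these $m$.

Split the step at the moments when $n$ becomes $2m,4m,\dots$. The $i$-th arc, $i\ge0$, has type $(\rho,2^{i+1}m,\Lambda2^im)$. Thus $q=2/\Lambda$ and $N'\le m$. For large $\Lambda_0$ we have $24\rho q\le1$ and $q\le c_1/(2\rho)$. The diameters $D_i$ of these arcs add up to at least $1/2$. By (9) and (11), the increment of $W_1$ over the step is at most
$$\sum_i\Big(-\frac{c_1D_i}{2\rho}+\frac{C_1}{2^i\Lambda}\Big)\le-\frac{c_1}{4\rho}+\frac{2C_1}\Lambda .$$
This is negative when $\Lambda_0>16C_1/c_1$. ∎

## V. Gain Schedule Design

### A. Setup

We compare $k_n$ with $n\,g(\ln n)$. A *gauge* is a $C^1$ function $g$ on $[0,\infty)$ with
$$g(s)\ge2(1+s),\qquad 0\le g'\le g .$$
Define
$$\tau(s)=\int_0^s\frac{du}{g(u)},\qquad I(g)=\int_0^\infty\frac{g'(s)}{g(s)}\,e^{-\tau(s)}\,ds .$$
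Note that $e^{\tau(s)}\le\sqrt{1+s}$.

### B. Arbitrary Worlds

**Theorem 1.** Let $g$ be a gauge.

(a) Suppose $I(g)<\infty$ and $k_n\le n\,g(\ln n)$ for all large $n$. Then, for every sensor, the schedule fails in some world.

(b) Suppose $I(g)=\infty$ and $k_n\ge n\,g(\ln n)$ for all large $n$. Then, under Assumption 1, the schedule is confining.

*Proof of (a).* Use the units and the constant $K$ of Section III. Put
$$z(s)=e^{\tau(s)}\Big(1+\int_s^\infty\frac{g'}ge^{-\tau}\Big),\qquad x(s)=e^{K+1}g(s)\,e^{z(s)}.$$
Then
$$z'=\frac{z-g'}g,\qquad 1\le z\le(1+I(g))\sqrt{1+s},\qquad x'=e^{K+1}ze^z .$$
For large $s$ we have $z\le g$, and hence $|z'|\le1$.

Take a large integer $m$ and define $\mathcal N(x(s))=e^s$ for $s\ge\ln m$. Then
$$\ell=e^{K+1}ze^z=\frac{xz}g\in[K,x],\qquad \Big|\frac{d\ell}{dx}\Big|=|z'|\Big(1+\frac1z\Big)\le2,\qquad \nu=\frac{e^s}{2\ell}\to\infty .$$
So $\mathcal N$ is a profile.

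If $m\le n\le\mathcal N(x+2)$, then $\ln n\le s+4/\ell$ by (3). Since $0\le g'\le g$,
$$k_n\le e^sg(s)\,e^{8/\ell}=2x\nu\,z\,e^{8/\ell}\le2x\nu(z+1)\le2x\nu(\ln\ell-K).$$
This is (4), and Proposition 1 applies.

*Proof of (b).* Use the units of Section IV. Constants may depend on $g$, the schedule, the sensor, $R_0$ and $\delta$, but not on the world. Put
$$g_j=g(j\ln2),\qquad \varepsilon_j=\frac{\ln2}{g_j}.$$
Then $\varepsilon_j$ is nonincreasing and $\sum\varepsilon_j^2<\infty$. Fix $j_0$ such that $\varepsilon_{j_0}\le1/12$ and $k_n\ge n\,g(\ln n)$ for $n\ge2^{j_0}$. Let $t_j$ be the moment when $n$ becomes $2^j$. If $t_j$ never occurs, the bounds proved up to $t_j$ cover the whole path.

*Step 1: the first registrations.* Each new obstacle is within $r$ of the robot. By (2) and induction on $n$, $|h|$ is bounded by a constant until $t_{j_0}$. By (9) with $\ell=\kappa=1$, we have $W_1(t_{j_0})\le w^*$ for a constant $w^*$.

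*Step 2: a comparison sequence.* Let $Y=\max(e^3,2A,\ln\Lambda_0)$. Starting from a large $w_{j_0}\ge0$, define
$$y_j=w_j-\ln g_j+2Y,\qquad w_{j+1}=w_j+\varepsilon_j\big(y_j+3\ln y_j+12\varepsilon_jy_j\big).$$
Stop at the first index $j_1$ with $y_{j_1}<Y$. We take $w_{j_0}$ large enough that $j_1>j_0$. For $j<j_1$,
$$y_{j+1}-y_j\le w_{j+1}-w_j\le3\varepsilon_jy_j. \tag{12}$$

We claim that $j_1$ is finite. Suppose not, and put $G_j=\prod_{j_0\le i<j}(1+\varepsilon_i+12\varepsilon_i^2)$. Then
$$\frac{y_{j+1}}{G_{j+1}}-\frac{y_j}{G_j}=\frac{3\varepsilon_j\ln y_j}{G_{j+1}}-\frac{\ln(g_{j+1}/g_j)}{G_{j+1}}. \tag{13}$$
Since $\sum\varepsilon_j^2<\infty$ and $1/g$ is monotone,
$$\ln G_j=\sum_{j_0\le i<j}\varepsilon_i+O(1)=\tau(j\ln2)+O(1).$$
The subtracted terms in (13) therefore have infinite sum, because $I(g)=\infty$.

By (12), $\ln y_j=O(1+\ln G_j)$. Also $\varepsilon_j/G_{j+1}\le1/G_j-1/G_{j+1}$. So the positive terms in (13) sum to at most a constant times $\int_1^\infty(1+\ln u)u^{-2}\,du$, which is finite. Thus $y_j$ eventually becomes negative, a contradiction.

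*Step 3: comparison with the path.* For $j_0\le j<j_1$ put
$$\lambda_j=(1+3\varepsilon_j)y_j+2\ln y_j,\qquad \ell_j=e^{\lambda_j}.$$
We show by induction that $W_{\ell_j}(t_j)\le w_j$. For $j=j_0$, inequality (8) gives
$$W_{\ell_{j_0}}(t_{j_0})\le w^*+\lambda_{j_0}/g_{j_0}\le w^*+y_{j_0}/4 .$$
This is at most $w_{j_0}$ if $w_{j_0}$ was chosen large enough.

Assume the claim for $j$. Consider an arc that starts at $t_j$, ends no later than $t_{j+1}$, and stays in $|h|\le\rho=e^{w_{j+1}}$. It has type $(\rho,2^{j+1},2^jg_j)$, and
$$q=\frac2{g_j}\le3\varepsilon_j,\qquad S\le\frac1{g_j}\sum_{2^j<i\le2^{j+1}}\frac1i\le\varepsilon_j .$$
Let $L=e^{(1+3\varepsilon_j)y_j}$. By (12) we have $\rho q\le L$. Also $\ell_j=Ly_j^2\ge AL\ln L$. By Lemma 4, at the end of the arc
$$\ln|h|\le W_{\ell_j}\le w_j+\varepsilon_j(\lambda_j+3)\le w_{j+1}-9\varepsilon_j^2y_j. \tag{14}$$
In particular the robot cannot reach $|h|=\rho$, so (14) holds from $t_j$ to $t_{j+1}$.

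If $j+1<j_1$, then (12) and $\varepsilon_{j+1}\le\varepsilon_j$ give $\lambda_{j+1}-\lambda_j\le6\varepsilon_jy_j$. By (8), replacing $\ell_j$ with $\ell_{j+1}$ at $t_{j+1}$ increases the potential by at most $6\varepsilon_jy_j/g_j\le9\varepsilon_j^2y_j$. This completes the induction.

*Step 4: confinement.* By (14) and (8), we have $|h|\le e^{w_{j_1}}$ from $t_{j_0}$ to $t_{j_1}$, and $W_1(t_{j_1})\le w_{j_1}$. The inequality $y_{j_1}<Y$ means that $g_{j_1}>e^Ye^{w_{j_1}}$. Hence $k_n\ge\Lambda_0e^{w_{j_1}}n$ for $n\ge2^{j_1}$. Lemma 5 gives $|h|\le2e^{w_{j_1}}$ from $t_{j_1}$ on. None of these bounds depends on the world. ∎

**Corollary 1.** If $c<1$ and $k_n\le c\,n\ln n\ln\ln n$ for all large $n$, the schedule fails in some world. If $k_n\ge n\ln n\ln\ln n$ for all large $n$, it is confining under Assumption 1.

*Proof.* For $c>0$, take a gauge equal to $c\,s\ln s$ for large $s$. Then $g'/g\sim1/s$ and $\tau(s)=c^{-1}\ln\ln s+O(1)$. So $I(g)$ is finite exactly when
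$$\int^\infty\frac{ds}{s(\ln s)^{1/c}}<\infty,$$
that is, when $c<1$. ∎

The logarithmic factors are the price of using one schedule for all initial positions. A linear gain suffices if it may depend on the start.

**Corollary 2.** Suppose Assumption 1 holds. Let $d'=\min(d,\operatorname{dist}(h_0,\mathcal O))$ and $R_0=\max(|h_0|,d')$. If $k_n\ge\Lambda_0nR_0/d'$ for all $n$, then $|h|\le2R_0$ along the whole path.

*Proof.* Take $d'$ as the unit of length. The robot moves straight toward $0$ until its first registration, at which $W_1=\ln|h|\le\ln R_0$. Apply Lemma 5. ∎

### C. Worlds of Polynomial Growth

Limiting the density of the obstacles lowers the threshold by only the factor $\ln\ln n$.

**Theorem 2.**

(a) Suppose $c<1$ and $k_n\le c\,n\ln n$ for all large $n$. Then, for every sensor, the schedule fails in a world made of finitely many points and two parallel half-infinite rows of equally spaced points.

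(b) Suppose $c>1$ and $k_n\ge c\,n\ln n$ for all large $n$. Then, under Assumption 1, every path in every world of polynomial growth is bounded.

*Proof of (a).* Take $\mathcal N(x)=2Kx$ and $x_0=m/(2K)$, with $m$ a large integer. This is a profile with $\nu=K$ and $\ell=x$. Condition (4) holds because, for large $x$,
$$c\cdot2K(x+2)\ln\big(2K(x+2)\big)\le2Kx(\ln x-K).$$
Proposition 1 applies.

*Proof of (b).* Use the units of Section IV. An unbounded path registers infinitely many obstacles. Let $\rho_n$ be the maximum of $|h|$ up to registration $n+1$. Put $\ell_n=2\rho_n+r$ and $z_n=\ln\ell_n\ge0$.

While $n$ obstacles are known, they all lie within $\ell_n$ of the robot. So $W_{\ell_n}$ equals $\phi/2$ plus a constant, and does not increase. Registering $P_n$ raises $W_{\ell_{n-1}}$ by at most $z_{n-1}/k_n$. By (8), passing from $\ell_{n-1}$ to $\ell_n$ then costs at most $n(z_n-z_{n-1})/k_n$. Therefore
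$$z_n\le C+\sum_{i=1}^n\frac{z_{i-1}}{k_i}+\sum_{i=1}^n\frac i{k_i}(z_i-z_{i-1}).$$

Choose $\eta>0$ with $c(1-\eta)>1$. Since $i/k_i\to0$ and $z_i$ is nondecreasing, the last sum is at most $\eta z_n+O(1)$. The discrete Gronwall inequality gives
$$z_n\le C'\exp\Big(\frac1{1-\eta}\sum_{i=1}^n\frac1{k_i}\Big)=O\big((\ln n)^{1/(c(1-\eta))}\big)=o(\ln n).$$
But $P_1,\dots,P_n$ lie in $|z|\le\ell_n$, so polynomial growth gives $\ln n\le pz_n+O(1)$. This is a contradiction. ∎

### D. Arrival at the Destination

A bounded path ends at the destination or at a saddle. Switching could in principle send a set of positive measure onto the stable curve of a saddle. The next result excludes this for wide sectors.

**Proposition 2.** Let $\theta\ge\pi$ and $d=r$, and let $k_n\ge n+2$ for $n\ge1$. In every world, the initial positions whose paths end at a saddle have measure zero. Hence, in the settings of Theorems 1(b) and 2(b), such a robot reaches the destination from almost every initial position.

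*Proof.* For a finite set $Z\subset\mathcal O$, let
$$R_Z(h)=h^{-k_{|Z|}}\prod_{P\in Z}(h-P).$$
While $Z$ is the known set, the robot follows the gradient of $\ln|R_Z|$. It therefore stays on one of the algebraic curves $\{R_Z\in e^{i\alpha}\mathbb R\}$.

For $P\in Z$, such a curve meets the circle $|h-P|=r$ in finitely many points. Otherwise $R_Z$ would map the whole circle into an extended line through $0$. By the reflection principle, its zeros at $P$ and at $\infty$ would have the same order. But these orders are $1$ and $k_{|Z|}-|Z|\ge2$.

Consider the paths that end at a saddle and have a given sequence $Z_0\subset\dots\subset Z_m$ of known sets. The potential for $Z_m$ has finitely many saddles, so the last piece of such a path lies on one of finitely many curves. Every registration after time $0$ occurs at distance exactly $r$. Hence, if $m\ge1$, the last piece starts at one of finitely many points. These points determine finitely many curves for $Z_{m-1}$.

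Continuing backward, $h_0$ lies on one of finitely many algebraic curves. There are countably many sequences $Z_0\subset\dots\subset Z_m$, which proves the claim. ∎

## VI. Conclusions

The inequality $k_n>n$ rules out local minima for each fixed map, but it does not control a robot whose map keeps growing. For the kinematic robot in planar point worlds with a guaranteed detection distance, the critical nondecreasing schedule is $n\ln n\ln\ln n$. The constant $1$ suffices and no smaller constant does. In worlds of polynomial growth the threshold for bounded paths is $n\ln n$. The counterexamples work for every sensing sector, and they give arbitrarily large excursions in compact workspaces.

Three questions remain open here: the threshold for narrow sectors without Assumption 1, the case $c=1$ of Theorem 2, and the corresponding results for the second-order robot.
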